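\documentclass[onecolumn,11pt,aps,prl,amsmath,amssymb]{revtex4-2}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\dd}{\mathrm d}
\newcommand{\cF}{\chi_{\mathrm F}}
\newcommand{\XF}{X_{\mathrm F}}
\newcommand{\qEA}{q_{\mathrm{EA}}}
\newcommand{\Ealg}{E_{\mathrm{alg}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Aging in Spherical Spin Glasses with Arbitrary Finite Mixtures:\\
Classification of the Concave Fluctuation--Dissipation Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We classify the aging states of spherical spin glasses for every finite, non-quadratic mixture and all bath and initial temperatures, under two assumptions on the solution of the dynamical mean-field equations. First, the memory of early times and the fluctuation--dissipation plot have long-time limits, with the late-time correlations not falling below the frozen overlap $q_0$. Second, the limiting plot is concave, so that slower scales are not colder. We prove that the plot is then determined by $q_0$, the mixture and the bath temperature, through an explicit finite construction. Ultrametricity, local equilibration, marginality and a rule for selecting among solutions are not assumed. In the fully continuous phase at zero temperature, concavity need not be assumed either. Under our assumptions, gradient flow from a random start reaches the algorithmic energy if and only if it forgets its initial condition and the model is pure or fully continuous. For zero temperature and $q_0=0$, we derive the phase diagram of every $(p+s)$ model and construct mixtures with any finite number of effective temperatures.
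\end{abstract}
\maketitle

\textit{Introduction.---}
An aging mean-field glass is characterized by the parametric plot of its integrated response against its correlation, whose slopes are the inverse effective temperatures~\cite{CK93,CK94,CKP97}. The aging part of this plot is a straight line in the pure spherical $p$-spin model~\cite{CK93}. In other models it is curved, reflecting a continuum of time scales~\cite{CK94,FM94}.

Lang, Citro, Leuzzi and Ricci-Tersenghi recently obtained the plot for the spherical $(2+s)$ and $(3+s)$ models quenched from a random configuration to zero temperature~\cite{LCLR}. They found five kinds of aging state and computed their energies. Their derivation starts from reparametrization-invariant asymptotic equations. It postulates a composition law for correlations, ultrametricity between scales and equilibration within each scale, and it selects the stable solution of highest energy. Most transition lines of the $(3+s)$ models are then located numerically. A further difficulty is that mixed models can retain a memory of early times~\cite{FFR20,FZ23,LSD25,CRT25}.

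Here we work with the full dynamical equations and allow any finite mixture, any temperatures, and long-term memory. We show that if the plot converges to a concave curve, in the sense made precise below, then an inequality and a sum rule determine that curve. Concavity is the monotonicity of the effective temperature used since Ref.~\cite{CK94}, and every state of Ref.~\cite{LCLR} has it. The other postulates become unnecessary. The decomposition into scales, their marginality and the choice among competing solutions all follow. We do not prove that the long-time limits exist.

\textit{Model and assumptions.---}
The energy of $N$ spherical spins is Gaussian, with covariance $Nf$ as a function of the overlap. Throughout,
\[
 f(c)=\sum_{p\ge2}\gamma_p\,c^p,\qquad \gamma_p\ge0,
\]
is a polynomial of degree at least three. For a bath temperature $T\ge0$ and an initial inverse temperature $\beta\ge0$, the mean-field equations for $t\ge t'\ge0$ are~\cite{CK93,CHS93,BDG06,FFR20}
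\begin{align}
 \partial_tC(t,t')={}&-\mu(t)C(t,t')+\int_0^t\dd u\,\Sigma(t,u)C(u,t')\nonumber\\
 &+\int_0^{t'}\dd u\,f'(C(t,u))R(t',u)+\beta f'(C(t,0))C(t',0),\label{eq:C}\\
 \partial_tR(t,t')={}&-\mu(t)R(t,t')+\int_{t'}^t\dd u\,\Sigma(t,u)R(u,t'),\label{eq:R}\\
 \mu(t)={}&T+\int_0^t\dd u\,\Psi(C(t,u))R(t,u)+\beta f'(C(t,0))C(t,0).\label{eq:mu}
\end{align}
Here $\Sigma=f''(C)R$ and $\Psi(c)=cf''(c)+f'(c)$. The energy density is
\[
 E(t)=-\int_0^t\dd u\,f'(C(t,u))R(t,u)-\beta f(C(t,0)).
\]
We consider continuous solutions with $C$ symmetric, $|C|\le1$ and $C(t,t)=R(t,t)=1$. The protocol of Ref.~\cite{LCLR} is $T=\beta=0$.

The response is strictly positive (see the End Matter). The fluctuation--dissipation plot at time $t$ is therefore the graph of a function $q_t$, defined by
\begin{equation}
 q_t\big(\chi(t,t')\big)=C(t,t'),\qquad \chi(t,t')=\int_{t'}^t\dd u\,R(t,u).
\end{equation}
We use the following assumptions.
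\begin{itemize}
\item[(A)] For each fixed $u$, $C(t,u)$ and $R(t,u)$ have limits $C_\infty(u)$ and $R_\infty(u)$ as $t\to\infty$. The frozen overlap $q_0=\lim_{u\to\infty}C_\infty(u)$ exists, and $\chi(t,0)$ has a finite limit.
\item[(B)] Let $\bar z=\lim_t\chi(t,0)-\int_0^\infty R_\infty$ be the part of the response that comes from late times. For almost every $z\in(0,\bar z)$, $q_t(z)$ converges to a limit $q(z)\ge q_0$.
\item[(C)] The limit $q$ is concave on $(0,\bar z)$, up to a null set.
\end{itemize}
The effective temperature is $1/X=-q'(z)$, so (C) says that $X$ is a nondecreasing function of the correlation. Strong ergodicity breaking, $q_0>0$, is allowed.

\textit{The aging state of a general mixture.---}
The continuous branch of Ref.~\cite{LCLR} corresponds to
\begin{equation}
 \cF(c)=\frac1{\sqrt{f''(c)}},\qquad \XF(c)=-\cF'(c)=\frac{f'''(c)}{2f''(c)^{3/2}} .
\end{equation}
For $0\le a<b$ we define
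\begin{equation}\label{eq:Xab}
 X(a,b)=\frac{\sqrt{f''(b)}}{f'(b)-f'(a)}-\frac1{(b-a)\sqrt{f''(b)}} .
\end{equation}
This extends continuously to $X(b,b)=\XF(b)$ for $b>0$, and $X(0,1)$ is the usual marginal one-step value. Given $q_0\in[0,1)$ and $b>q_0$, let
\begin{equation}\label{eq:Xstar}
 X^*(b)=\max_{q_0\le a\le b}X(a,b).
\end{equation}
We call $b$ \emph{free} if $a=b$ is the only maximizer.

We now build a curve $\chi_*(c)$ on $[q_0,1]$, from the top down. If $T=0$, set $\qEA=1$. If $T>0$, let $\qEA$ be the largest maximizer of $f'(c)-T^2/(1-c)$ on $[q_0,1)$, and set $\chi_*(c)=(1-c)/T$ on $[\qEA,1]$. Start from $b=\qEA$ and repeat the following until $b=q_0$.
\begin{itemize}
\item \emph{Plateau step.} If $b$ is not free, let $a$ be the smallest maximizer in Eq.~\eqref{eq:Xstar}. Set $\chi_*(c)=\cF(b)+X^*(b)(b-c)$ on $[a,b]$, and replace $b$ by $a$.
\item \emph{Continuous step.} If $b$ is free, let $(a,b]$ be the maximal interval of free points ending at $b$. Set $\chi_*=\cF$ on $[a,b]$, and replace $b$ by $a$.
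\end{itemize}
This construction terminates and gives a concave curve. The number of plateau steps exceeds the number of local maxima of $\XF$ in $(0,1)$ by at most one (Lemma~\ref{lem:obstacle}).

\begin{theorem}\label{thm:main}
Let $T,\beta\ge0$ and assume (A)--(C).
\begin{itemize}
\item[(a)] If $q_0<1$, the limiting plot is $\chi_*$. That is, $\bar z=\chi_*(q_0)$, $q(\chi_*(c))=c$ on $[q_0,1]$, and $q=1$ on $[0,\chi_*(1)]$.
\item[(b)] If $C(t,0)\to0$, then $q_0=0$ and
\begin{equation}\label{eq:Einf}
 E_\infty\equiv\lim_{t\to\infty}E(t)=-\int_0^1\dd c\,f''(c)\chi_*(c).
\end{equation}
\item[(c)] If $\int_0^\infty R_\infty>0$, the frozen overlap is marginal: $\bar z^2f''(q_0)=1$. For $\beta=0$ this case occurs whenever $q_0>0$.
\item[(d)] If $\int_0^\infty R_\infty>0$, $T=0$ and $\XF$ is decreasing on $(0,1]$, then $q_0=1$.
\end{itemize}
\end{theorem}

Thus the initial temperature and the entire early history affect the late-time plot only through the number $q_0$. Part (d) covers all $(p+s)$ models with $s=p+1$.

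The proof rests on two facts about the function
\begin{equation}\label{eq:G}
 G(z)=\frac1z+\int_0^z\dd z'\,f''(q(z'))-\mu_\infty ,\qquad \mu_\infty=\lim_{t\to\infty}\mu(t).
\end{equation}
A first-passage argument for the integrated response gives $G\ge0$. The spherical constraint gives a sum rule, which forces $G$ to vanish wherever the plot bends. Together they form an obstacle problem with a single solution. It plays the role of the optimality conditions for the equilibrium Crisanti--Sommers functional~\cite{JT17}.

In the fully continuous phase the same sum rule gives more.

\begin{theorem}\label{thm:frsb}
Let $T=0$ and let $\cF$ be concave on $(0,1]$. Then (A) and (B) imply (C). If $q_0<1$, the limiting plot is $\cF$ on $[q_0,1]$.
\end{theorem}

\textit{The $(p+s)$ models and beyond.---}
We label the curves as in Ref.~\cite{LCLR}. A curve is $k$-RSB if it consists of $k$ plateaus of $X$, FRSB if it equals $\cF$, and $k$-FRSB if it has $k$ plateaus and a continuous branch. The next theorem concerns the curve $\chi_*$ itself and uses no assumption on the dynamics. It describes the quench whenever (A)--(C) hold and $C(t,0)\to0$.

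\begin{theorem}\label{thm:phases}
Let $T=0$ and $q_0=0$. In (a) and (b), let $f(c)=\lambda c^p+(1-\lambda)c^s$ with $s>p$ and $0<\lambda<1$.
\begin{itemize}
\item[(a)] Let $p\ge3$ and $s_c=3(p-1)+\sqrt{8(p-1)(p-2)}$. If $s\le s_c$, then $\chi_*$ is 1-RSB for all $\lambda$. If $s>s_c$, then as $\lambda$ increases $\chi_*$ is successively 1-RSB, 2-RSB, 2-FRSB, 1-FRSB and 1-RSB, each on an interval of positive length. The 2-FRSB to 1-FRSB transition lies at
\begin{equation}\label{eq:line}
 \frac{1-\lambda}{\lambda}=\frac{p(p-1)(m_*-p+2)}{s(s-1)(s-2-m_*)},
\end{equation}
where $3m_*=p+s-5+\sqrt{(p+s-5)^2-6(p-2)(s-2)}$.
\item[(b)] Let $p=2$. If $s=3$, then $\chi_*$ is 1-RSB for all $\lambda$. If $s>3$, the sequence is 1-RSB, 1-FRSB, FRSB.
\item[(c)] For any $k\ge1$ and any $0=a_k<\dots<a_0=1$, there is a finite mixture for which $\chi_*$ is $k$-RSB with exactly these endpoints.
\end{itemize}
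\end{theorem}

For $p=2$ and $p=3$ these are the sequences found in Ref.~\cite{LCLR}, which also gives the reentrant line for general $p$. The line \eqref{eq:line} was determined there numerically for $p=3$. For the $(3+15)$ model, Eq.~\eqref{eq:line} gives $\lambda\simeq0.967$, in agreement with the reported value.

\textit{Asymptotic energies.---}
The benchmark for stable optimization algorithms is $\Ealg=-\int_0^1\dd c\,\sqrt{f''(c)}$~\cite{Subag21,AMS21,HS25}. Low-temperature Langevin dynamics approaches it in the pure models~\cite{Sellke24}. Reference~\cite{LCLR} predicts that gradient flow reaches it in the FRSB phase of the $(2+s)$ models and misses it in the mixed $(p+s)$ models with $p\ge3$. We obtain a criterion for every mixture, which also covers strong ergodicity breaking.

\begin{theorem}\label{thm:energy}
Let $T=\beta=0$. Without any assumption,
\begin{equation}\label{eq:memorybound}
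 E(t)\ge\Ealg+\frac12\int_0^{C(t,0)^2}\dd c\,\sqrt{f''(c)}\qquad\text{for all }t\ge0 .
\end{equation}
Under (A)--(C), $E_\infty=\Ealg$ if and only if both of the following hold: $C(t,0)\to0$, and either $f$ is a monomial or $\cF$ is concave on $(0,1]$.
\end{theorem}

Concavity of $\cF$ is also the condition under which the algorithm of Ref.~\cite{Subag21} finds the ground state.

\textit{Discussion.---}
Under (A)--(C), the aging state follows from the one-dimensional maximization \eqref{eq:Xstar}, with no comparison of energies. Simulations of the $(3+4)$ model quenched from finite temperature show a dynamics confined to a region that shrinks with age~\cite{CRT25}. This is qualitatively the behavior in Theorem~\ref{thm:main}(d).

The assumptions remain unproved for low-temperature quenches of mixed models, and so does the decay of $C(t,0)$. They are not formalities. Reference~\cite{FZ23} gives numerical evidence of persistent memory even after a random start. Reference~\cite{LSD25} finds a nonmonotonic effective temperature in the strong glass. Such a nonmonotonicity is compatible with (C) only if it is confined to the contribution of finite waiting times. Our results make the question sharp: if the energy does not converge to the value \eqref{eq:Einf}, then either the initial condition is remembered or one of (A)--(C) fails.

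\begin{thebibliography}{99}
\bibitem{CK93} L. F. Cugliandolo and J. Kurchan, Phys. Rev. Lett. \textbf{71}, 173 (1993).
\bibitem{CK94} L. F. Cugliandolo and J. Kurchan, J. Phys. A \textbf{27}, 5749 (1994).
\bibitem{CKP97} L. F. Cugliandolo, J. Kurchan, and L. Peliti, Phys. Rev. E \textbf{55}, 3898 (1997).
\bibitem{FM94} S. Franz and M. M\'ezard, Europhys. Lett. \textbf{26}, 209 (1994).
\bibitem{LCLR} J. Lang, V. Citro, L. Leuzzi, and F. Ricci-Tersenghi, \emph{Aging phase diagram and exact asymptotic energies of mixed spherical spin glasses}, arXiv:2608.20623.
\bibitem{FFR20} G. Folena, S. Franz, and F. Ricci-Tersenghi, Phys. Rev. X \textbf{10}, 031045 (2020).
\bibitem{FZ23} G. Folena and F. Zamponi, SciPost Phys. \textbf{15}, 109 (2023).
\bibitem{LSD25} J. Lang, S. Sachdev, and S. Diehl, \emph{Numerical renormalization of glassy dynamics}, arXiv:2504.06849.
\bibitem{CRT25} V. Citro and F. Ricci-Tersenghi, \emph{Strong ergodicity breaking in dynamical mean-field equations for mixed $p$-spin glasses}, arXiv:2504.12367.
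\bibitem{CHS93} A. Crisanti, H. Horner, and H.-J. Sommers, Z. Phys. B \textbf{92}, 257 (1993).
\bibitem{BDG06} G. Ben Arous, A. Dembo, and A. Guionnet, Probab. Theory Relat. Fields \textbf{136}, 619 (2006).
\bibitem{JT17} A. Jagannath and I. Tobasco, Commun. Math. Phys. \textbf{352}, 979 (2017).
\bibitem{Subag21} E. Subag, Commun. Pure Appl. Math. \textbf{74}, 1021 (2021).
\bibitem{AMS21} A. El Alaoui, A. Montanari, and M. Sellke, Ann. Probab. \textbf{49}, 2922 (2021).
\bibitem{HS25} B. Huang and M. Sellke, \emph{Tight Lipschitz hardness for optimizing mean field spin glasses}, arXiv:2110.07847; \emph{Algorithmic threshold for multi-species spherical spin glasses}, arXiv:2303.12172.
\bibitem{Sellke24} M. Sellke, \emph{The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses}, arXiv:2305.07956.
\end{thebibliography}

\section*{End Matter}

\textit{Positivity.---}
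Integrate Eqs.~\eqref{eq:C} and \eqref{eq:R} from the diagonal, using the integrating factor $e^{\int\mu}$. The remaining terms are built from bounded values of $C$ and $R$ with nonnegative coefficients. On a bounded time interval, the largest negative part $\nu(t)$ of $C$ and $R$ up to time $t$ therefore obeys $\nu(t)\le K\int_0^t\nu$ for some constant $K$. Hence $\nu=0$, so $C\ge0$ and $R(t,t')\ge e^{-\int_{t'}^t\mu}>0$.

For $t\ge t'$, both $C(t,t')$ and $R(t,0)/R(t',0)$ solve the linear equation \eqref{eq:R} with an additional nonnegative source, and both equal $1$ at $t=t'$. Each is thus at least $R(t,t')$. It follows that
\begin{equation}\label{eq:comparison}
 0<R(t,t')\le C(t,t')\le1,\qquad R(t,t')\le\frac{C(t,0)}{R(t',0)} .
\end{equation}

\textit{Short times and long-time limits.---}
From here through the sum rule \eqref{eq:sumrule} we assume only (A) and (B).

Since $\chi(t,0)$ is bounded, so are $\mu$, $\partial_tC$ and $\int_0^t\dd u\,|\partial_tR(t,u)|$. With $\tau=t-t'\le1$, it follows that
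\[
 \sup_{u\le t'}|C(t,u)-C(t',u)|+\int_0^{t'}\dd u\,|R(t,u)-R(t',u)|+\chi(t,t')=O(\tau),
\]
uniformly in $t$. The right side of Eq.~\eqref{eq:C} equals $-T$ at $t'=t$, so it equals $-T+O(\tau)$ in general. Hence $C(t,t')=1-T\tau+O(\tau^2)$. Also $R=1+O(\tau)$, so $\chi(t,t')=\tau+O(\tau^2)$.

For $S\ge0$ put $\rho_S=\int_S^\infty R_\infty$, which is finite by Fatou's lemma. By dominated convergence on $[0,S]$,
\begin{equation}\label{eq:zS}
 \lim_{t\to\infty}\chi(t,S)=\bar z+\rho_S .
\end{equation}
The short-time estimates now give $\bar z>0$ and
\begin{equation}\label{eq:short}
 q(z)=1-Tz+O(z^2).
\end{equation}

Let $\psi$ be continuous, and let $h(u)$ be bounded and continuous with a limit $h(\infty)$. Then
\begin{equation}\label{eq:split}
 \lim_{t\to\infty}\int_0^t\dd u\,\psi(C(t,u))h(u)R(t,u)
 =\int_0^\infty\dd u\,\psi(C_\infty)hR_\infty+h(\infty)\int_0^{\bar z}\dd z\,\psi(q).
\end{equation}
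To see this, split the integral at $u=S$. Use dominated convergence on $[0,S]$. On $[S,t]$, replace $h$ by $h(\infty)$, change variables to $z=\chi(t,u)$, and use (B) and Eq.~\eqref{eq:zS}. The errors vanish as $S\to\infty$.

In particular $E(t)$ and $\mu(t)$ converge, and
\begin{equation}\label{eq:muinf}
 \mu_\infty=T+M+\int_0^{\bar z}\dd z\,\Psi(q),\qquad
 M=\int_0^\infty\dd u\,\Psi(C_\infty)R_\infty+\beta f'(C_\infty(0))C_\infty(0).
\end{equation}
Below we use twice that if a function and its derivative both converge as $t\to\infty$, the derivative tends to zero.

\textit{The response inequality.---}
Integrating Eq.~\eqref{eq:R} over the earlier time gives
\begin{equation}\label{eq:chi}
 \partial_t\chi(t,S)=1-\mu(t)\chi(t,S)+\int_S^t\dd u\,\Sigma(t,u)\chi(u,S).
\end{equation}
Fix $z\in(0,\bar z)$. By Eq.~\eqref{eq:zS} there is a first time $t>S$ with $\chi(t,S)=z$. At that time the left side of Eq.~\eqref{eq:chi} is nonnegative, and $\chi(u,S)\le z$ in the integral. Therefore
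\[
 0\le1-\mu(t)z+z\int_0^z\dd z'\,f''(q_t(z')).
\]
Letting $S\to\infty$, and hence $t\to\infty$, gives $G(z)\ge0$.

Next let $t\to\infty$ in Eq.~\eqref{eq:chi} at fixed $S$. By Eq.~\eqref{eq:split},
\[
 0=1+(\bar z+\rho_S)\Big[G(\bar z)-\frac1{\bar z}\Big]+\int_S^\infty\dd u\,f''(C_\infty(u))\chi(u,S)R_\infty(u).
\]
The limit $S\to\infty$ gives $G(\bar z)=0$. We have shown
\begin{equation}\label{eq:Gpos}
 G\ge0\ \text{ on }(0,\bar z],\qquad G(\bar z)=0,
\end{equation}
and, for every $S\ge0$,
\begin{equation}\label{eq:rho}
 \frac{\rho_S}{\bar z}=\int_S^\infty\dd u\,f''(C_\infty(u))\chi(u,S)R_\infty(u).
\end{equation}

\textit{The correlation equation and the sum rule.---}
Let $t\to\infty$ in Eq.~\eqref{eq:C} at fixed $t'$. Equations~\eqref{eq:split} and \eqref{eq:Gpos} give
\begin{align*}
 \frac{C_\infty(t')}{\bar z}={}&\int_0^\infty\dd u\,f''(C_\infty(u))C(u,t')R_\infty(u)\\
 &+\int_0^{t'}\dd u\,f'(C_\infty(u))R(t',u)+\beta f'(C_\infty(0))C(t',0).
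\end{align*}
Now let $t'\to\infty$. Use dominated convergence in the first integral, and Eq.~\eqref{eq:split} with $\psi=1$ and $h=f'(C_\infty)$ in the second. (The proof of Eq.~\eqref{eq:split} only needs $h$ bounded and measurable with a limit.) The result is
\begin{equation}\label{eq:M}
 M=\frac{q_0}{\bar z}-\bar zf'(q_0).
\end{equation}

Let $y:[0,\bar z]\to[0,1]$ be any continuous concave function with $y(0)=1$ and $y'(0)=-T$. Put $w=y-zy'$, so that $\dd w=-z\,\dd y'$ is a nonnegative measure on $(0,\bar z)$. We have $f''(q)=G'+z^{-2}$ and $w/z^2=-(y/z)'$ almost everywhere. Integration by parts gives
\begin{equation}\label{eq:parts}
 \int_0^{\bar z}\dd z\,wf''(q)=\Big[wG-\frac yz\Big]_0^{\bar z}-\int G\,\dd w
 =\mu_\infty-T-\frac{y(\bar z)}{\bar z}-\int G\,\dd w .
\end{equation}
At the upper limit we used $wG\to0$. This holds because $G=O(\bar z-z)$, while $(\bar z-z)|y'(z)|\le y(z)-y(\bar z)$ by concavity.

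Define
\[
 B_z(c)=\Psi(c)-w(z)f''(c).
\]
Then $B_z(y(z))=\frac{\dd}{\dd z}[zf'(y)]$, whose integral is $\bar zf'(y(\bar z))$. Combining this with Eqs.~\eqref{eq:muinf}, \eqref{eq:M} and \eqref{eq:parts} yields the sum rule
\begin{equation}\label{eq:sumrule}
 \int G\,\dd w+\int_0^{\bar z}\dd z\,\big[B_z(y)-B_z(q)\big]
 +\int_{q_0}^{y(\bar z)}\dd c\,\Big[\frac1{\bar z}-\bar zf''(c)\Big]=0 .
\end{equation}

\textit{The obstacle problem.---}
Fix $q_0\in[0,1)$. We seek a continuous, concave, strictly decreasing function $\chi\ge0$ on $[q_0,1]$ such that
\begin{equation}\label{eq:obstacle}
 g(c)\equiv\int_{q_0}^c\big(\chi^{-2}-f''\big)\ge0,\qquad
 \chi\text{ is affine on each interval where }g>0 .
\end{equation}
For $T=0$ the boundary conditions are $\chi(1)=\cF(1)$ and $g(1)=0$. For $T>0$ they are $\chi(1)=0$ and $\chi'(1)=-1/T$.

\begin{lemma}\label{lem:obstacle}
The construction of $\chi_*$ is well defined and terminates, and $\chi_*$ is the only solution of this problem. Moreover, $\XF$ is strictly increasing immediately to the left of each free point. Each plateau step $[a,b]$ with $a>q_0$ has $\chi_*(a)=\cF(a)$ and contains a local maximum of $\XF$ in its interior.
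\end{lemma}

\emph{Proof.} The derivative $\XF'$ has the sign of the polynomial $2f''f''''-3f'''^2$, whose leading coefficient is negative. It therefore has finitely many zeros. For $b>0$ and $x\ge0$ put
\begin{equation}\label{eq:gbx}
\begin{split}
 \ell_{b,x}(c)&=\cF(b)+x(b-c),\\
 g_{b,x}(c)&=\int_c^b\big(f''-\ell_{b,x}^{-2}\big)=f'(b)-f'(c)-\frac{b-c}{\cF(b)\,\ell_{b,x}(c)} .
\end{split}
\end{equation}
For $c<b$, $g_{b,x}(c)$ has the sign of $x-X(c,b)$. Hence
\begin{equation}\label{eq:test}
 g_{b,x}\ge0\text{ on }[q_0,b]\quad\Longleftrightarrow\quad x\ge X^*(b).
\end{equation}

\emph{Continuous steps.} Let $b$ be free. If $\cF$ were strictly convex immediately to the left of $b$, it would lie above its tangent $\ell_{b,\XF(b)}$ there. Then $g_{b,\XF(b)}<0$ there, contradicting Eq.~\eqref{eq:test}. So $\cF$ is strictly concave on some $[b-\eta,b]\subset(q_0,b]$. Comparison with the tangent at $b'$ gives $X(c,b')<\XF(b')$ for $b-\eta\le c<b'\le b$. For $c\in[q_0,b-\eta]$, the same strict inequality holds at $b'=b$ and extends to nearby $b'$ by compactness. Thus all points immediately to the left of $b$ are free.

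A continuous step therefore has $a<b$, and $a$ is either $q_0$ or not free. On $(a,b]$ the function $\cF$ is concave, so it is finite at $a$. If $a>q_0$, continuity gives $X^*(a)=\XF(a)$.

\emph{Plateau steps.} Put $x=X^*(b)$, which is positive since $\XF(b)>0$. Then $g_{b,x}\ge0$ on $[q_0,b]$ and $g_{b,x}(a)=0$. Suppose $a>q_0$. Then $g_{b,x}'(a)=0$, which says that $\ell_{b,x}(a)=\cF(a)$. Consequently $g_{a,x}=g_{b,x}$, and Eq.~\eqref{eq:test} gives $X^*(a)\le x$. In addition, $x$ is the mean of $\XF$ over $[a,b]$, whereas $\XF(a)\le x$ and $\XF(b)\le x$. Since $\XF$ is not constant, it has a local maximum in $(a,b)$. There are finitely many such maxima, and two continuous steps never follow each other. So the construction terminates.

\emph{Existence.} The preceding inequalities show that $-\chi_*'$ does not increase as $c$ decreases from $\qEA$. The integral of $\chi_*^{-2}-f''$ over each step vanishes. Hence $g=0$ on the continuous steps and $g=g_{b,x}\ge0$ on the plateau steps.

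For $T>0$ put $V(c)=T^2/(1-c)-f'(c)$. Above $\qEA$ we have $g=V-V(\qEA)>0$. If $\qEA>q_0$, then $V'(\qEA)=0$, that is, $(1-\qEA)/T=\cF(\qEA)$. Moreover $g_{\qEA,1/T}=V-V(\qEA)\ge0$, so $X^*(\qEA)\le1/T$. Thus $\chi_*$ is continuous and concave, and it solves the problem.

\emph{Uniqueness.} Let $\chi$ be a solution. If $T>0$, concavity gives $\chi\le(1-c)/T$, so $g\to\infty$ as $c\to1$. Let $b$ be the largest zero of $g$. Above $b$ we have $\chi=(1-c)/T$ and $V-V(b)=g>0$. Below $b$ we have $V-V(b)\ge g\ge0$. Hence $b=\qEA$.

For any $T$, let $b>q_0$ be a zero of $g$. Then $\chi(b)=\cF(b)$, by $g'(b)=0$ or by the boundary condition. Let $-x$ be the left derivative of $\chi$ at $b$. There are two cases.
\begin{itemize}
\item If $b$ is the upper end of a component $(a,b)$ of $\{g>0\}$, then $\chi=\ell_{b,x}$ on it, and $g(a)=0$ gives $x=X(a,b)$.
\item Otherwise, zeros of $g$ accumulate at $b$ from the left. At these zeros $\chi=\cF$, so $x=\XF(b)$.
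\end{itemize}
In both cases $x\le X^*(b)$. On the other hand, concavity gives $\chi\le\ell_{b,x}$, and so $0\le g\le g_{b,x}$ on $[q_0,b]$. By Eq.~\eqref{eq:test}, $x=X^*(b)$. In particular, the upper end of a component of $\{g>0\}$ below $\qEA$ is never free.

If $b$ is not free, let $a$ be the smallest maximizer. Then $g(a)=g_{b,x}(a)=0$, which forces $\chi=\ell_{b,x}$ on $[a,b]$. If $b$ is free, no component of $\{g>0\}$ can end in the free interval $(a,b]$. Hence $g=0$ and $\chi=\cF$ on $[a,b]$. In both cases $g(a)=0$, so induction over the steps gives $\chi=\chi_*$. \hfill$\square$

\textit{Proof of Theorem~\ref{thm:main}.---}
By (C) and Eq.~\eqref{eq:short}, $q$ extends continuously to $[0,\bar z]$, and we may take $y=q$ in Eq.~\eqref{eq:sumrule}. The middle term vanishes. Equation~\eqref{eq:Gpos} implies $G'(\bar z)\le0$, that is, $\bar z^2f''(q(\bar z))\le1$. Since $q(\bar z)\ge q_0$ and $f''$ is strictly increasing, the last term is nonnegative, and it vanishes only if $q(\bar z)=q_0$. The first term is also nonnegative. Therefore
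\begin{equation}\label{eq:slack}
 q(\bar z)=q_0,\qquad \bar z^2f''(q_0)\le1,\qquad G\,\dd q'=0 .
\end{equation}
The last relation means that $q$ is affine on each interval where $G>0$.

(a) Let $z_1$ be the largest $z$ with $q(z)=1$. Since $q_0<1$, we have $z_1<\bar z$. If $T>0$, then $z_1=0$. If $T=0$, then $z_1>0$, because $G>0$ near $0$ and $q'(0)=0$. In that case $q$ is not affine near $z_1$, so $G(z_1)=0$. This is an interior minimum of $G$, so $G'(z_1)=0$ and $z_1=\cF(1)$.

Let $\chi$ be the inverse of $q$ on $[z_1,\bar z]$. It is concave and strictly decreasing. With $g$ as in Eq.~\eqref{eq:obstacle},
\[
 g(q(z))=-q'(z)G(z),\qquad z_1<z<\bar z .
\]
Indeed, both sides tend to zero at $\bar z$, and both have differential $-q'G'\dd z$ because $G\,\dd q'=0$. Hence $g\ge0$, and $g>0$ exactly where $G>0$. At $T=0$ we also get $g(1)=0$. At $T>0$ the boundary conditions follow from Eq.~\eqref{eq:short}. Lemma~\ref{lem:obstacle} gives $\chi=\chi_*$.

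(b) We first note that $M=0$ implies $q_0=0$. Otherwise Eqs.~\eqref{eq:M} and \eqref{eq:slack} would give
\[
 q_0=\bar z^2f'(q_0)<\bar z^2q_0f''(q_0)\le q_0 .
\]
If $C(t,0)\to0$, then $R_\infty=0$ by Eq.~\eqref{eq:comparison}. So $M=0$ and $q_0=0$. Equation~\eqref{eq:split} gives $E_\infty=-\int_0^{\bar z}f'(q)\,\dd z$, which is Eq.~\eqref{eq:Einf} by Fubini's theorem.

(c) Suppose $\rho_0>0$. If $\rho_S$ had a first zero $S_1$, Eq.~\eqref{eq:rho} and $R\le1$ would give $1/\bar z\le f''(1)(S_1-S)$ for all $S<S_1$, which is impossible. So $\rho_S>0$ for all $S$. For $S\ge S_0$, Eq.~\eqref{eq:rho} then gives
\[
 \frac1{\bar z}\le\sup_{u\ge S}f''(C_\infty(u))\chi(u,S_0).
\]
Let $S\to\infty$ and then $S_0\to\infty$. This yields $\bar z^2f''(q_0)\ge1$, and Eq.~\eqref{eq:slack} gives equality. If $\beta=0$ and $q_0>0$, then $M\ne0$ by the proof of (b), so $\rho_0>0$.

(d) Suppose $q_0<1$. By Lemma~\ref{lem:obstacle}, $\chi_*$ consists of a single plateau step. By (c), this line meets the strictly convex function $\cF$ at both $q_0$ and $1$. It thus lies above $\cF$ in between, so $g(1)<0$. This contradicts $g(1)=0$. \hfill$\square$

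\textit{Proof of Theorem~\ref{thm:frsb}.---}
We have $G'\ge f''(q_0)-z^{-2}$ almost everywhere, so Eq.~\eqref{eq:Gpos} forces $\bar z\le\cF(q_0)$. On $[0,\bar z]$, let $y(z)=1$ for $z\le\cF(1)$ and $y(z)=\cF^{-1}(z)$ for larger $z$. This function is admissible in Eq.~\eqref{eq:sumrule}. It satisfies $y(\bar z)\ge q_0$ and $\bar z^2f''(y(\bar z))\le1$, so the first and last terms of the sum rule are nonnegative.

For the middle term, put $W(c)=c+\cF(c)/\XF(c)$. Then
\[
 B_z'(c)=f'''(c)\,[W(c)-w(z)],\qquad W'=-\cF\XF'/\XF^2 .
\]
Since $\XF'\ge0$ with finitely many zeros, $W$ is strictly decreasing. For $z>\cF(1)$ we have $w(z)=W(y(z))$. For $z<\cF(1)$ we have $w(z)=1<W(1)$. In both cases $y(z)$ is the unique maximizer of $B_z$ on $[0,1]$. All three terms in Eq.~\eqref{eq:sumrule} are thus nonnegative, so each vanishes. This gives $q=y$ almost everywhere and $y(\bar z)=q_0$. \hfill$\square$

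\textit{Proof of Theorem~\ref{thm:phases}.---}
For (a) and (b), put $r^{s-p}=(1-\lambda)s/(\lambda p)$, so that $r$ decreases as $\lambda$ increases. Rescaling $f$ or its argument multiplies $X(a,b)$ by a constant. We may therefore take $f'(c)=c^{p-1}+c^{s-1}$ and start the construction at $b=r$. Define
\[
 n(c)=\frac{cf''}{f'},\qquad m(c)=\frac{cf'''}{f''},\qquad \Gamma(v)=\frac1{f'(1/v)},\qquad \Delta(c)=\XF(c)-X(0,c).
\]
As $c$ runs over $(0,\infty)$, $n$ increases from $p-1$ to $s-1$, and $m$ increases from $p-2$ to $s-2$. More precisely, $cn'=(n-p+1)(s-1-n)$ and $cm'=(m-p+2)(s-2-m)$. Direct differentiation shows that $\Gamma''(1/c)$ and $-\Delta(c)$ are positive multiples of
\[
 P(n)=2n^2-(p+s-1)n+(p-1)(s-1),
\]
and that $\XF'(c)$ is a positive multiple of
\begin{equation}\label{eq:quadm}
 2(m-p+2)(s-2-m)-m^2-2m .
\end{equation}
For $s=p+1$ the latter is negative, as was used after Theorem~\ref{thm:main}. Differentiation also gives
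\begin{equation}\label{eq:Delta}
 \Delta'=\XF'-\Big(\frac{f''}{f'}+\frac1c\Big)\Delta .
\end{equation}

The curve is 1-RSB exactly when $a=0$ maximizes $X(a,r)$. With $x=X(0,r)$ we have $g_{r,x}=\varphi-f'$, where $\varphi(c)=c/[\ell_{r,x}(0)\ell_{r,x}(c)]$. The function $1/\varphi$ is affine in $1/c$, and $\varphi$ is tangent to $f'$ at $r$. By Eq.~\eqref{eq:test},
\begin{equation}\label{eq:tangent}
 \text{1-RSB}\quad\Longleftrightarrow\quad\text{the tangent to $\Gamma$ at $1/r$ does not exceed $\Gamma$ on }[1/r,\infty).
\end{equation}

(a) For $p\ge3$, $P$ is positive at $p-1$ and at $s-1$. Its vertex lies between these points exactly when $s>3(p-1)$, and its discriminant is $[s-3(p-1)]^2-8(p-1)(p-2)$. If $s\le s_c$, then $\Gamma$ is convex and the curve is always 1-RSB.

Let $s>s_c$. Then $P(n(c))$ has two simple zeros $r_1<r_2$, and $\Gamma$ is successively convex, concave and convex. It is positive, superlinear at infinity, and satisfies $\Gamma(0)=\Gamma'(0)=0$. Its convex envelope therefore contains exactly one double tangent, touching at $1/r_4$ and $1/r_0$, with $0<r_0<r_1$ and $r_2<r_4<\infty$.

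The test \eqref{eq:tangent} holds for $r\ge r_4$, where $\Gamma$ equals its envelope, and for $r\le r_1$, by convexity. It fails for $r_1<r\le r_2$ by concavity. It also fails for $r_2<r<r_4$, where the value and the slope of $\Gamma$ at $1/r$ both exceed those of the double tangent. So the curve is 1-RSB exactly when $r\notin(r_1,r_4)$.

Equation~\eqref{eq:Delta} gives $\XF'(r_1)>0>\XF'(r_2)$. Since Eq.~\eqref{eq:quadm} is a concave quadratic in $m$, $\XF$ has a single local maximum $r_+$, and $r_1<r_+<r_2$. It is located at the larger root $m=m_*$, which gives Eq.~\eqref{eq:line}.

Let $b\in(r_1,r_4)$. A plateau step from $b$ ends at some $a(b)>0$, so Lemma~\ref{lem:obstacle} requires $a(b)<r_+<b$. Hence every point of $(r_1,r_+]$ is free. By the same lemma, no point above $r_+$ is free. For $r_1<r\le r_+$, the construction thus follows $\cF$ down to $r_1$ and ends with a plateau, and the curve is 1-FRSB. For $r_+<r<r_4$, it begins with a plateau $[a(r),r]$. The curve is then 2-FRSB if $a(r)>r_1$, and 2-RSB otherwise. The two slopes in the latter case differ because the curve is not 1-RSB.

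We claim that $a(b)$ is strictly decreasing on $(r_+,r_4)$. Take $b_1<b_2$, with endpoints $a_i$, lines $\ell_i$ and functions $g_i$ as in Eq.~\eqref{eq:gbx}. Beyond $b_1$ we have $\XF<\XF(b_1)\le X^*(b_1)$, so $\ell_1(b_2)<\cF(b_2)=\ell_2(b_2)$. Suppose $a_1\le a_2$. Then $a_2<r_+<b_1$, and $d=g_2-g_1$ satisfies
\[
 d(a_1)\ge0,\qquad d(a_2)\le0,\qquad d(b_1)\ge0,\qquad d'=\ell_2^{-2}-\ell_1^{-2}.
\]
Hence $\ell_2\le\ell_1$ somewhere in $(a_2,b_1)$. The affine function $\ell_2-\ell_1$ is positive at $b_2$, so it is strictly negative on $[a_1,a_2]$. If $a_1<a_2$, this gives $d(a_2)>d(a_1)$, a contradiction. If $a_1=a_2$, it contradicts $\ell_i(a_i)=\cF(a_i)$. The claim follows.

Limits of maximizers are maximizers. So $a(b)\to r_+>r_1$ as $b\downarrow r_+$. At $b=r_4$ the only maximizers are $0$ and $r_0<r_1$, so $a(b)<r_1$ near $r_4$. There is therefore a single transition point $r_3\in(r_+,r_4)$ between 2-FRSB and 2-RSB.

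(b) Now $P(n)=(n-1)(2n-s+1)$, and Eq.~\eqref{eq:quadm} equals $m[2(s-3)-3m]$. For $s=3$, $\Gamma$ is convex and the curve is 1-RSB.

Let $s>3$. Then $\XF$ increases up to a point $r_+$ and decreases afterwards. For $r\le r_+$, $\cF$ solves the obstacle problem, so the curve is FRSB. The function $\Gamma$ is first convex and then concave, with a slope that rises from $0$ and then decreases to $1/f''(0)$. The test \eqref{eq:tangent} thus holds exactly when $\Gamma'(1/r)\le1/f''(0)$, which defines a half-line $r\ge r_4$. We have $r_4>r_+$, since the curve is FRSB at $r_+$. For $r_+<r<r_4$, Lemma~\ref{lem:obstacle} gives a plateau ending in $(0,r_+)$, followed by $\cF$. This is 1-FRSB.

(c) For small $\epsilon\ge0$ let
\[
 \chi_\epsilon(c)=2-c-\epsilon\sum_{i=1}^{k-1}|c-a_i|,\qquad
 \varphi_\epsilon(c)=\int_0^c\chi_\epsilon^{-2},\qquad
 \Pi(c)=\prod_{i=0}^k(c-a_i)^2 .
\]
Note that $\varphi_0(c)=\sum_{j\ge1}2^{-j-1}c^j$. For $\epsilon>0$, choose a Taylor polynomial $U$ of $\varphi_0$, of degree at least $2k+2$, that is within $\epsilon$ of $\varphi_0$ in $C^2[0,1]$. The difference $d=\varphi_\epsilon-U$, its derivative, and the Lipschitz constant of its derivative are all $O(\epsilon)$.

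Let $H$ be the polynomial of degree at most $2k+1$ that matches $d$ and $d'$ at $a_0,\dots,a_k$. Its coefficients are $O(\epsilon)$. Taylor's formula at the nearest node gives $|d-H|\le K\epsilon\Pi$ on $[0,1]$, with $K>0$ independent of $\epsilon$. Define $f$ by $f(0)=0$ and
\[
 f'=U+H-2K\epsilon\Pi .
\]
Then $f'(0)=0$, and all other coefficients of $f'$ are positive for small $\epsilon$. The function $g=\varphi_\epsilon-f'$ lies between $K\epsilon\Pi$ and $3K\epsilon\Pi$. It thus vanishes exactly at the $a_i$, and $g'(1)=0$. So $\chi_\epsilon$ solves the obstacle problem for $f$, and $\chi_*=\chi_\epsilon$. \hfill$\square$

\textit{Proof of Theorem~\ref{thm:energy}.---}
The proof of Eq.~\eqref{eq:memorybound} is a kernel version of the decomposition into orthogonal increments that underlies $\Ealg$~\cite{Subag21,AMS21,HS25}. For a symmetric kernel $Q$ define
\[
 (\mathcal TQ)(t,t')=R(t,0)R(t',0)+\int_0^t\dd u\int_0^{t'}\dd v\,R(t,u)f'(Q(u,v))R(t',v).
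\]
By Eqs.~\eqref{eq:C} and \eqref{eq:R}, the symmetric kernel $D=C-\mathcal TC$ satisfies
\[
 \partial_tD(t,t')=-\mu(t)D(t,t')+\int_0^t\dd u\,\Sigma(t,u)D(u,t'),\qquad t\ge t'.
\]
Because $T=0$, the derivative of $D(t,t)$ is twice this right side at $t'=t$. Since $D(0,0)=0$, Gronwall's inequality gives $C=\mathcal TC$.

Let $Q_0=0$ and $Q_{j+1}=\mathcal TQ_j$. These kernels increase pointwise and are bounded by $C$. The errors $\delta_j(t)=\max_{[0,t]^2}(C-Q_j)$ satisfy $\delta_{j+1}(t)\le f''(1)\int_0^t2u\,\delta_j(u)\,\dd u$, so $Q_j\to C$. Put $K_j=f'(Q_j)-f'(Q_{j-1})$, so that $Q_{j+1}-Q_j=RK_jR^{\mathsf T}$ for $j\ge1$. By induction and the Schur product theorem, all these increments are positive semidefinite.

Fix $t$, and put $c_j=Q_j(t,t)$ and $A_j=\int_{c_{j-1}}^{c_j}\sqrt{f''}$. The Cauchy--Schwarz inequality for $K_j$ gives
\[
 \Big[\int_0^t\dd u\,R(t,u)K_j(t,u)\Big]^2\le\big[f'(c_j)-f'(c_{j-1})\big](c_{j+1}-c_j)\le A_jA_{j+1}.
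\]
The last step uses $f'(c_j)-f'(c_{j-1})\le\sqrt{f''(c_j)}\,A_j$ and $\sqrt{f''(c_j)}\,(c_{j+1}-c_j)\le A_{j+1}$. Summing the square roots over $j$,
\[
 -E(t)\le\sum_{j\ge1}\frac{A_j+A_{j+1}}2=-\Ealg-\frac{A_1}2 .
\]
Since $c_1=R(t,0)^2=C(t,0)^2$, this is Eq.~\eqref{eq:memorybound}. In particular, $E_\infty=\Ealg$ requires $C(t,0)\to0$.

Now assume (A)--(C) and $C(t,0)\to0$. By Eq.~\eqref{eq:Einf},
\[
 E_\infty-\Ealg=\int_0^1f''(\cF-\chi_*),
\]
and only the plateaus contribute. On a plateau $[a,b]$, where $\chi_*=\ell$ is affine, define
\[
 \Lambda(c)=\ell(0)\,g(c)-c\Big[f''\ell+\frac1\ell-2\sqrt{f''}\Big].
\]
With $m=cf'''/f''$, differentiation gives
\[
 \Lambda'=(2+m)f''\,(\cF-\ell).
\]
The square bracket vanishes wherever $\ell=\cF$. Since either $a=0$ or $\ell(a)=\cF(a)$, we have $\Lambda(a)=\Lambda(b)=0$. At an interior minimum of $\Lambda$ we have $\ell=\cF$, and so $\Lambda=\ell(0)g\ge0$. Hence $\Lambda\ge0$ on $[a,b]$. It is not identically zero, because $\cF$ is not affine on any interval. Integration by parts gives
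\[
 \int_a^bf''(\cF-\ell)=\int_a^b\dd c\,\frac{\Lambda\,m'}{(2+m)^2}.
\]
Finally, $cm'(c)$ is the variance of $p$ under weights proportional to $p(p-1)\gamma_pc^p$. It vanishes for a monomial and is strictly positive otherwise.

Thus $E_\infty=\Ealg$ exactly when $f$ is a monomial or $\chi_*$ has no plateau. The latter means $\chi_*=\cF$. By Lemma~\ref{lem:obstacle}, this happens exactly when $\cF$ is concave on $(0,1]$. \hfill$\square$

\end{document}
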